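\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cK{\mathcal{K}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bE{\mathbf{E}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}
\def\bV{\mathbf{V}}
\def\bX{\mathbf{X}}
\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bl{{\bm\ell}}
\def\bth{{\bm\theta}}
\def\bga{{\bm\gamma}}
\def\bxi{{\bm\xi}}
\def\bPi{{\bm\Pi}}
\def\bGa{{\bm\Gamma}}
\def\bSi{{\bm\Sigma}}
\def\Sym{\mathrm{Sym}}
\def\spn{\mathrm{span}}
\def\diag{\mathrm{diag}}
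\def\done{\hfill$\blacksquare$}

\begin{document}

\title{Decomposing and Imputing Generic and Smoothed Streaming Tensors at Nearly Maximal Rank in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incomplete streaming tensors are commonly imputed by fitting a rank-$R$ parallel factor (PARAFAC) model. Counting parameters suggests that $R$ can approach the number of entries sampled per slice. Yet even for complete $M\times N$ slices, known polynomial-time guarantees stop near $R=MN/2$. This paper closes the gap up to $\epsilon MN$, for every fixed $\epsilon\in(0,1)$. Let $M,N\geq\lceil 13/\epsilon\rceil$, let the $k$ monitored positions of a slice connect all rows and columns, and let $2\leq R\leq k-\epsilon MN$. If the factors are generic and $R$ linearly independent slices are observed without noise on these positions, then the factors and all unmonitored entries are recovered exactly in $k^{\mathcal{O}(1/\epsilon)}$ operations. If the factors are Gaussian perturbations of arbitrary bounded matrices, a polynomial-time decomposition also tolerates inverse-polynomial errors. This yields a one-pass algorithm for such factors under white noise, persistent excitation, and i.i.d.\ sampling patterns with known pair probabilities. When these probabilities are at least inverse polynomial, it needs polynomially many slices, after which it imputes a slice from $R$ entries nearly as least squares does with the true factors. The exact result follows from a general theorem on subspaces spanned by generic points of a polynomial model.
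\end{abstract}

\section{Introduction}
Scanners, sensor arrays and network monitors deliver multi-way data one slice at a time. Some positions of a slice are never measured, and others are lost at random. Filling them in requires a model that ties the entries together. The parallel factor (PARAFAC) model does so by writing every $M\times N$ slice as a combination of the same $R$ rank-one matrices.

Mardani, Mateos and Giannakis~\cite{mmg} introduced an online algorithm that fits this model to incomplete slices, and gave conditions for convergence to stationary points. They also estimated how much data may be missing, by comparing the number of samples in $T$ slices with the $R(M+N+T)$ unknowns. For long streams this count lets $R$ approach the number of entries per slice, which can be of order $MN$. Large ranks do arise: their tests use rank $50$ for $32\times32$ slices. Neither the count nor stationarity, however, says whether an efficient algorithm can find the factors in this range. That is the question addressed here.

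\noindent\textbf{Relation to prior work.} With complete slices and $T\geq R$, generic factors are identifiable up to $R=(M-1)(N-1)$~\cite{bco}. Computing them amounts to finding the rank-one matrices in a subspace. De~Lathauwer~\cite{dl} did this by linearizing the $2\times2$ minors. Johnston, Lovitz and Vijayaraghavan~\cite{jlv} extended the method to general varieties and proved that it works for $R\leq(M-1)(N-1)/4$. Dastidar, Weicht and Wein~\cite{dww} reached $(1-o(1))MN/2$, which appears to be the best proved range. They also showed that this degree-two method fails beyond $(1+o(1))MN/\sqrt2$.

Linearizations of higher degree were proposed in~\cite{ddl,tv}, and Algorithm~\ref{alg:1} below belongs to this family. Telen and Vannieuwenhoven~\cite{tv} conjectured a degree bound that would give polynomial time at every fixed fraction of the identifiable range. Higher degrees also serve to certify that a generic subspace contains \emph{no} rank-one matrix~\cite{derksen}. Noise-tolerant linearizations are known for smoothed symmetric tensors of even order, at ranks up to some constant fraction of the size of the unfolding~\cite{mss,bcpv}; see also~\cite{bcmv,besv}. For a fixed sampling pattern, algebraic recovery conditions appear in~\cite{sdl}. Guarantees for randomly sampled three-way tensors, such as~\cite{ms,lm}, concern ranks far below the slice size.

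\noindent\textbf{Contributions.} Fix $\epsilon\in(0,1)$ and let $M,N\geq\lceil13/\epsilon\rceil$. Suppose that $k$ positions per slice are monitored, that they connect all rows and columns, and that $2\leq R\leq k-\epsilon MN$. Rank $R\geq k$ is out of reach for any method, unless the slice coefficients are restricted.

First, generic factors are recovered exactly from $R$ linearly independent noise-free slices, observed on those positions, in $k^{\mathcal{O}(1/\epsilon)}$ operations (Corollary~\ref{cor}). For complete slices this raises the proved range from $MN/2$ to $(1-\epsilon)MN$. It establishes the polynomial complexity predicted in~\cite{tv}, though not the exact degree formula conjectured there. The underlying result (Proposition~\ref{prop:1}) applies to any polynomial model, including higher-way and symmetric slices.

Second, for Gaussian perturbations of arbitrary bounded factors, the decomposition has a polynomial condition number throughout the same range of ranks (Proposition~\ref{prop:2}).

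Third, for such factors a one-pass algorithm handles white noise and random misses with known pair probabilities, provided the slice coefficients are persistently exciting (Proposition~\ref{prop:3}). Its error is $T^{-1/2}$ times a polynomial in the problem parameters, and $R$ entries per slice suffice.

The exponents depend on $\epsilon$ and are large. The results concern polynomial-time solvability, and no practical speed is claimed.

\noindent\textit{Notation}: Transposition, pseudoinverse and tensor product are written $(\cdot)'$, $(\cdot)^\dagger$ and $\otimes$, and $[n]:=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ is the spectral norm for matrices, the Euclidean norm for vectors and tensors, and the Euclidean norm of the coefficients for polynomials in $\bth$ or $z$. The symmetric tensors in $\cU^{\otimes j}$ form $\Sym^j(\cU)$. A form $F$ of degree $j$ on $\RR^k$ is identified with the symmetric tensor satisfying $F(\bx)=\langle F,\bx^{\otimes j}\rangle$, and carries the norm of that tensor, so that $\|FG\|\leq\|F\|\|G\|$. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial. Costs are counted in real arithmetic, with eigendecomposition as a primitive of polynomial cost.

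\section{Preliminaries and Problem Statement}
The slice at time $t$ is
\begin{equation}
\bX_t=\bA\,\diag(\bga_t)\,\bB'=\sum_{r=1}^R\bga_t(r)\,\ba_r\bb_r',\qquad t=1,2,\ldots
\end{equation}
with unknown $\bA\in\RR^{M\times R}$, $\bB\in\RR^{N\times R}$ and $\bga_t\in\RR^R$. Only positions in a \emph{monitored set} $\Omega\subseteq[M]\times[N]$ of size $k$ are ever sampled. Call $\Omega$ \emph{connected} if the bipartite graph with edge set $\Omega$ on all $M+N$ rows and columns is connected. Otherwise the relative scales of its components cannot be identified. The noisy restriction of $\bX_t$ to $\Omega$ is the vector
\begin{equation}\label{eq:model}
\by_t=\sum_{r=1}^R\bga_t(r)\bx_r+\bv_t\in\RR^k,\qquad \bx_r:=\varphi(\bth_r),
\end{equation}
where $\bth_r:=(\ba_r,\bb_r)\in\RR^p$, $p=M+N$, and
\begin{equation}\label{eq:phi}
\varphi(\ba,\bb):=\big(\ba(m)\bb(n)\big)_{(m,n)\in\Omega}.
\end{equation}
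The entries of $\by_t$ in a set $\omega_t\subseteq\Omega$ are observed. The vectors $\bx_r$ are called \emph{atoms}.

\subsection{Limits on the rank}
Two obstacles apply to every method. If $R\geq k$, the atoms of any generic pair $(\bA,\bB)$ span $\RR^k$, so every such pair explains all data. Also, for generic factors with $R\leq MN$, fewer than $R$ entries do not determine a slice even when $\bA$ and $\bB$ are known.

Suppose for now that $\omega_t=\Omega$, that $\bv_t=\mathbf{0}$, and that $\bga_1,\ldots,\bga_T$ span $\RR^R$. The data then reveal $\cU:=\spn\{\bx_1,\ldots,\bx_R\}$, and what remains is
\begin{equation}
\text{(P1)}\qquad\text{given }\cU,\text{ find }\bx_1,\ldots,\bx_R\text{ up to order and scale.}\nonumber
\end{equation}
An atom without zero entries determines its two factors up to scale. Indeed, set $\ba(1)=1$ and walk along a spanning tree of $\Omega$, using
\begin{equation}\label{eq:tree}
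\bb(n)=\bx(m,n)/\ba(m),\qquad \ba(m)=\bx(m,n)/\bb(n).
\end{equation}
Least squares (LS) then gives $\bga_t$, and hence the whole slice.

\subsection{Lifting the tensor subspace}
Problem (P1) makes sense for any polynomial map $\varphi:\RR^p\to\RR^k$ with linearly independent components, and will be studied in that generality. For $d\geq2$ define
\begin{equation}
\cX_d:=\spn\{\varphi(\bth)^{\otimes d}:\bth\in\RR^p\},\qquad h(d):=\dim\cX_d .
\end{equation}
Call a form $F$ an \emph{equation} if $F\circ\varphi\equiv0$. The equations of degree $d$ are the forms orthogonal to $\cX_d$. Hence the polynomials $F\circ\varphi$, with $F$ of degree $d$, form a space of dimension $h(d)$.

The space $\cX_d$ is spanned by the coefficients of $\varphi(\bth)^{\otimes d}$ as a polynomial in $\bth$. When the components of $\varphi$ are monomials, these coefficients are $\{0,1\}$-tensors with disjoint supports. For \eqref{eq:phi}, counting monomials gives
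\begin{equation}\label{eq:h}
h(d)\leq\binom{M+d-1}{d}\binom{N+d-1}{d}.
\end{equation}
Finally, for $j\geq d$ let
\begin{equation}
\cK_j:=\Sym^j(\cU)\cap\big(\cX_d\otimes(\RR^k)^{\otimes(j-d)}\big).
\end{equation}
This space is computable from $\cU$ and contains every $\bx_r^{\otimes j}$. The difficulty is to show that it contains only their span, for some $j$ that does not grow with $M$ and $N$.

\section{Subspace Decomposition by Lifting}
Put $D:=d^2$. Let $\bPi$, $\bPi_{\cX}$ and $\mathbf{S}$ be the orthogonal projectors onto $\cU$, $\cX_d$ and $\Sym^D(\RR^k)$. Then $\bPi_0:=\mathbf{S}\bPi^{\otimes D}$ and $\bPi_1:=\bPi_{\cX}\otimes\bI$ are orthogonal projectors, and $\cK_D$ is the null space of the positive semidefinite matrix
\begin{equation}\label{eq:Gamma}
\bGa:=(\bI-\bPi_0)+(\bI-\bPi_1).
\end{equation}

Suppose that the atoms are linearly independent and that $\cK_D=\spn\{\bx_r^{\otimes D}\}$. They can then be read off by the classical simultaneous diagonalization of~\cite{lra}. Let $\bV_j:=[\bx_1^{\otimes j},\ldots,\bx_R^{\otimes j}]$. An orthonormal basis of $\cK_D$ has the form $\bE=\bV_D\bZ$ with $\bZ$ invertible. Contracting the first mode with $\bl\in\RR^k$ gives
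\begin{equation}\label{eq:El}
\bE_\bl:=(\bl'\otimes\bI)\bE=\bV_{D-1}\,\diag(\bl'\bx_r)\,\bZ .
\end{equation}
Draw independent standard Gaussian vectors $\bg_0,\bg_1$. Since $\bV_{D-1}$ has full column rank, almost surely (a.s.)
\begin{equation}\label{eq:J}
\bJ_\bl:=\bE_{\bg_0}^\dagger\bE_\bl=\bZ^{-1}\diag\Big(\frac{\bl'\bx_r}{\bg_0'\bx_r}\Big)\bZ .
\end{equation}
The eigenvalues of $\bJ_{\bg_1}$ are a.s.\ distinct, so its eigenvectors are eigenvectors of every $\bJ_\bl$. Taking for $\bl$ the canonical vectors $\mathbf{e}_i$ shows that Algorithm~\ref{alg:1} returns the vectors $\bx_r/(\bg_0'\bx_r)$.

\begin{algorithm}[t]
\caption{: Atoms of a subspace}\label{alg:1}
\begin{algorithmic}
\STATE \textbf{input} a rank-$R$ orthogonal projector $\bPi$, and $d$.
\STATE Form $\bGa$ by \eqref{eq:Gamma}. Let $\bE$ hold orthonormal eigenvectors of its $R$ smallest eigenvalues.
\STATE Draw $\bg_0,\bg_1\sim\mathcal{N}(\mathbf{0},\bI_k)$. Set $\bE_\bl=(\bl'\otimes\bI)\bE$ and $\bJ_\bl=\bE_{\bg_0}^\dagger\bE_\bl$.
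\STATE Compute unit eigenvectors $\bw_1,\ldots,\bw_R$ of $\bJ_{\bg_1}$.
\RETURN $\hat\bx_r(i)=\bw_r'\bJ_{\mathbf{e}_i}\bw_r$, for $i\in[k]$ and $r\in[R]$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational cost]\label{rem:cost}
Given a basis of $\cX_d$, Algorithm~\ref{alg:1} takes $k^{\mathcal{O}(d^2)}$ operations. With exact data one can instead raise the degree one step at a time. Write $\partial_i$ for contraction of the first mode with $\mathbf{e}_i$. A tensor that is symmetric in its first two modes and in its last $j$ modes is symmetric. Hence, for $j\geq d$,
\begin{equation}\label{eq:prolong}
\cK_{j+1}=\Big\{\sum_{i=1}^k\mathbf{e}_i\otimes f_i:\ f_i\in\cK_j,\ \partial_if_l=\partial_lf_i\text{ for all }i,l\Big\}.
\end{equation}
After computing $\cK_d$ and its contractions directly, it suffices to store the matrices of $\partial_i:\cK_{j+1}\to\cK_j$ in chosen bases. Each step solves one linear system, of size polynomial in $k^d$ and the dimensions of the spaces $\cK_j$. The matrix of $\sum_i\bl(i)\partial_i:\cK_D\to\cK_{D-1}$ then replaces $\bE_\bl$, and \eqref{eq:J} still holds.
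\end{remark}

\section{Performance Guarantees}
Throughout this section $2\leq R\leq k$, $d\geq2$, and
\begin{equation}\label{eq:cond}
\binom{s}{d}>h(d),\qquad\text{where } s:=k-R+2 .
\end{equation}
For large $M$ and $N$, the left side is about $s^d/d!$ while the bound \eqref{eq:h} is about $(MN)^d/(d!)^2$. The second factorial allows $s$ to be an arbitrarily small fraction of $MN$.

\subsection{Exact recovery for generic factors}

\begin{proposition}\label{prop:1}
Let $\varphi:\RR^p\to\RR^k$ be a polynomial map with linearly independent components, and assume \eqref{eq:cond}. For generic $\bth_1,\ldots,\bth_R$, the atoms are linearly independent, $\dim\cK_j\leq(2Rj)^d$ for all $j\geq d$, and
\[
\cK_j=\spn\{\bx_1^{\otimes j},\ldots,\bx_R^{\otimes j}\}\qquad\text{for all }j\geq d^2-1 .
\]
Hence Algorithm~\ref{alg:1} solves (P1) a.s. Given a basis of $\cX_d$, the implementation in Remark~\ref{rem:cost} takes $k^{\mathcal{O}(d)}$ operations.
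\end{proposition}

Condition \eqref{eq:cond} resembles the bound in Green's restriction theorem~\cite{green}. That theorem concerns general linear sections, whereas $\cU$ is special, being spanned by points of the model. The proof below uses instead that the atoms are exchangeable, as in Kalai's rank arguments for weak saturation~\cite{kalai}. It produces equations that restrict to single monomials on $\cU$. For a form $F$, write $F|_{\bx}(z):=F(\sum_rz_r\bx_r)$.

\begin{lemma}\label{lem:1}
In the setting of Proposition~\ref{prop:1}, generically each of the following monomials equals $F|_\bx$ for some equation $F$ of degree $d$:

\noindent(a) $z_{r_1}\cdots z_{r_d}$, with $r_1,\ldots,r_d$ distinct;\qquad (b) $z_{r_1}^{d-1}z_{r_2}$, with $r_1\neq r_2$.
\end{lemma}

\noindent\emph{Proof:} Fix such a monomial. The claim says that a fixed vector lies in the range of a matrix whose entries are polynomials in $\bth_1,\ldots,\bth_R$. Comparing the generic ranks of this matrix with and without the extra column shows that the claim either holds generically or fails generically. It thus suffices to prove it with positive probability for i.i.d.\ standard Gaussian parameters.

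Condition on the atoms whose variables do not occur in the monomial, and let $\cW$ be their span. Then $\dim\cW\leq R-2=k-s$. Draw i.i.d.\ atoms $\bxi_0,\bxi_1,\ldots,\bxi_s$. No nonzero linear form is an equation, so $\bxi_1,\ldots,\bxi_s$ are a.s.\ linearly independent modulo $\cW$. Choose linear forms $\ell_1,\ldots,\ell_s$, not depending on $\bxi_0$, that vanish on $\cW$ and satisfy $\ell_i(\bxi_j)=\delta_{ij}$ for $i,j\in[s]$. For $I\subseteq[s]$ put $\ell_I:=\prod_{i\in I}\ell_i$. Every polynomial in these forms is invariant under translation by $\cW$.

(a) By \eqref{eq:cond}, some nontrivial combination $F=\sum_{|I|=d}c_I\ell_I$ is an equation. Choose $I$ with $c_I\neq0$. For all $\bw\in\cW$,
\begin{equation}\label{eq:a}
F\Big(\bw+\sum_{i\in I}z_i\bxi_i\Big)=c_I\prod_{i\in I}z_i .
\end{equation}
So a.s.\ the claim holds for at least one of the $\binom sd$ tuples $(\bxi_i)_{i\in I}$, taken as the remaining atoms. These tuples have the same law. Hence the claim has probability at least $1/\binom sd$.

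(b) Let $e\leq d$ be the least degree in which a nontrivial combination $F=\sum_{|I|=e}c_I\ell_I$ is an equation. Choose an index $i$ that occurs in it, and write $F=\ell_iG+H$, where $G$ and $H$ do not involve $\ell_i$. The form $G$ is a nontrivial combination of the $\ell_I$ with $|I|=e-1$. By minimality it is not an equation, so $G(\bxi_0)\neq0$ a.s. Moving along $\bxi_i$ changes only $\ell_i$, and therefore
\begin{equation}\label{eq:b}
F(\bw+z_1\bxi_0+z_2\bxi_i)=z_1^eF(\bxi_0)+z_1^{e-1}z_2\,G(\bxi_0).
\end{equation}
The first term vanishes because $F$ is an equation. Take any $j\in[s]\setminus\{i\}$, and note that $\ell_j(\bxi_0)\neq0$ a.s. The equation
\begin{equation}\label{eq:Ft}
\tilde F:=\frac{F}{G(\bxi_0)}\Big(\frac{\ell_j}{\ell_j(\bxi_0)}\Big)^{d-e}
\end{equation}
has degree $d$ and restricts to $z_1^{d-1}z_2$. The $s$ pairs $(\bxi_0,\bxi_i)$ have the same law, so the claim has probability at least $1/s$.\done

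\noindent\emph{Proof of Proposition~\ref{prop:1}:} Generic atoms are independent, since $R\leq k$ and no nonzero linear form is an equation. Let $\bu_1,\ldots,\bu_R\in\cU$ be the dual basis. For $f\in\Sym^j(\cU)$, the coefficient of $\bx_{r_1}\otimes\cdots\otimes\bx_{r_j}$ depends only on the monomial $z_{r_1}\cdots z_{r_j}$. Denote it by $f[z_{r_1}\cdots z_{r_j}]$, and extend this notation linearly. Expanding $f$ shows that every form $F$ of degree $d$ satisfies
\begin{equation}\label{eq:pair}
\langle F\otimes\bu_{r_1}\otimes\cdots\otimes\bu_{r_{j-d}},f\rangle=f\big[F|_\bx\cdot z_{r_1}\cdots z_{r_{j-d}}\big].
\end{equation}
If $f\in\cK_j$ and $F$ is an equation, the left side is zero. By Lemma~\ref{lem:1}, $f[\cdot]$ therefore vanishes on every monomial divisible by one of type (a) or (b).

Type (a) leaves only monomials in at most $d-1$ variables, and there are at most $(2Rj)^d$ of these. Call a monomial \emph{mixed} if it involves at least two variables. A mixed monomial divisible by neither type has at most $d-1$ variables, each with exponent at most $d-2$. Its degree is thus at most $(d-1)(d-2)<d^2-1$. For $j\geq d^2-1$, only the coefficients $f[z_r^j]$ survive, which proves the formula for $\cK_j$. The cost follows from \eqref{eq:prolong}, the dimension bound, and $d\leq s\leq k$.\done

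\begin{corollary}\label{cor}
Let $\Omega$ be connected, let $2\leq d\leq\min\{M,N\}$, and let
\begin{equation}\label{eq:rank}
2\leq R\leq k-13MN/d .
\end{equation}
Suppose that $\bA,\bB$ are generic, that $\bga_1,\ldots,\bga_T$ span $\RR^R$, and that the slices are observed on $\Omega$ without noise. Then the factors (up to order and scale) and all entries of $\bX_1,\ldots,\bX_T$ are a.s.\ recovered exactly in $k^{\mathcal{O}(d)}+Tk^{\mathcal{O}(1)}$ operations.
\end{corollary}

\noindent\emph{Proof:} Since $d^2\leq MN$, \eqref{eq:rank} gives $s-d+1\geq12MN/d$. Using $d!>(d/3)^d$ and \eqref{eq:h},
\[
\binom sd\geq\frac{(12MN/d)^d}{d!}>\frac{(2M)^d(2N)^d}{(d!)^2}\geq h(d).
\]
Apply Proposition~\ref{prop:1}, then \eqref{eq:tree} and LS.\done

\begin{remark}[Choosing $d$]
The choice $d=\lceil13/\epsilon\rceil$ covers $R\leq k-\epsilon MN$. For fixed $d$ and $M,N\to\infty$, condition \eqref{eq:cond} already holds for $R\leq k-((d!)^{-1/d}+o(1))MN$. With complete slices, $d=4$, $8$ and $16$ reach the fractions $0.54$, $0.73$ and $0.85$ of $MN$.
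\end{remark}

\begin{remark}[Higher-way and symmetric slices]
Let $\varphi$ be homogeneous of degree $\nu\geq2$, with $\nu d\leq p$. Then $h(d)\leq\binom{p+\nu d-1}{\nu d}\leq(2p)^{\nu d}/(d!)^\nu$. As above, \eqref{eq:cond} holds when $R\leq k-d-(2p)^\nu(3/d)^{\nu-1}$. For $\nu$-way slices of side $n$ one has $p=\nu n$ and $k=n^\nu$. For symmetric ones, $p=n$ and $k=\binom{n+\nu-1}{\nu}$. In both cases, for fixed $\nu,\epsilon$ and large $n$, generic instances of (P1) are solved in polynomial time up to $R=(1-\epsilon)k$. Applied to the column space of the square unfolding, this decomposes generic tensors of order $2\nu$ and rank at most $(1-\epsilon)k$.
\end{remark}

\subsection{Stability for smoothed factors}
Genericity leaves open that the smallest nonzero eigenvalue of $\bGa$ is exponentially small, in which case noisy data would be of no use. To exclude this, consider the smoothed model of~\cite{bcmv}:

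\noindent(A1) the components of $\varphi$ are distinct monomials of degree $\nu$; and

\noindent(A2) the $\bth_r\sim\mathcal{N}(\bar\bth_r,\vartheta^2\bI_p)$ are independent, with arbitrary $\bar\bth_r\in[-1,1]^p$ and $\vartheta\in(0,1]$.

The map \eqref{eq:phi} satisfies (A1) with $\nu=2$ for every $\Omega$. The Gaussian factors used in the synthetic tests of~\cite{mmg} correspond to $\bar\bth_r=\mathbf{0}$ and $\vartheta=1$. For a failure probability $\delta\in(0,1/2)$, put
\begin{equation}
\zeta:=kp/(\vartheta\delta).
\end{equation}

\begin{proposition}\label{prop:2}
Assume (A1), (A2) and \eqref{eq:cond}. There is a constant $C=C(d,\nu)$ such that the following hold with probability at least $1-\delta$ over $\{\bth_r\}$, $\bg_0$ and $\bg_1$.

\noindent(i) The null space of $\bGa$ is $\spn\{\bx_r^{\otimes D}\}$ and has dimension $R$. All other eigenvalues are at least $\zeta^{-C}$.

\noindent(ii) For every rank-$R$ orthogonal projector $\hat\bPi$ with $\eta:=\|\hat\bPi-\bPi\|\leq\zeta^{-C}$, the output of Algorithm~\ref{alg:1} on $\hat\bPi$ satisfies, after reordering,
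\[
\|\hat\bx_r-\bx_r/(\bg_0'\bx_r)\|\leq\zeta^C\eta,\qquad r\in[R].
\]
\end{proposition}

The proof is in the Appendix, and has three steps.

\noindent\textbf{(S1)} A quantitative form of Lemma~\ref{lem:1} gives approximate equations of controlled norm, though only with inverse-polynomial probability.

\noindent\textbf{(S2)} Each of them is tested on at most $d$ atoms. Once the other atoms are fixed, the best achievable error is a ratio of two polynomials whose degrees depend only on $d$ and $\nu$. Anti-concentration then raises the probability to nearly one, at a polynomial loss.

\noindent\textbf{(S3)} A union bound over the monomials and \eqref{eq:pair} give (i), and perturbation bounds give (ii).

\section{Online Imputation from Noisy and Randomly Sampled Slices}
Return to \eqref{eq:model}--\eqref{eq:phi}, now with noise and time-varying patterns $\omega_t\subseteq\Omega$. Assume that

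\noindent(A3) the sets $\omega_t$ are i.i.d., with known probabilities $q_{ij}:=\Pr(i,j\in\omega_t)\geq q>0$ for all $i,j\in\Omega$;

\noindent(A4) the $\bv_t$ are independent, with zero mean, covariance $\sigma^2\bI$ for an unknown $\sigma\geq0$, and $\EE\|\bv_t\|^4\leq\kappa^4$; and

\noindent(A5) the $\bga_t$ are deterministic, with $T^{-1}\sum_{t\leq T}\|\bga_t\|^4\leq\kappa^4$ and $T^{-1}\sum_{t\leq T}\bga_t\bga_t'\succeq\kappa^{-2}\bI$.

\noindent Patterns, noise and factors are mutually independent. Random coefficients that are independent of these are covered by conditioning, and need not be stationary.

By Proposition~\ref{prop:2}, it is enough to learn $\cU$ to inverse-polynomial accuracy. The standard reweighted covariance estimate~\cite{lounici} does this in one pass, which leads to Algorithm~\ref{alg:2}. It stores $\mathcal{O}(k^2)$ numbers while reading the stream, spends $\mathcal{O}(|\omega_t|^2)$ operations per slice, and calls Algorithm~\ref{alg:1} once.

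\begin{algorithm}[t]
\caption{: One-pass tensor decomposition and imputation}\label{alg:2}
\begin{algorithmic}
\STATE \textbf{input} $\Omega$, $\{q_{ij}\}$, $R$, $d$ and $T$. \textbf{initialize} $\hat\bSi=\mathbf{0}_{k\times k}$.
\FOR{$t=1,\ldots,T$}
\STATE Add $\by_t(i)\by_t(j)/(Tq_{ij})$ to $\hat\bSi(i,j)$, for all $i,j\in\omega_t$.
\ENDFOR
\STATE Run Algorithm~\ref{alg:1} on the projector $\hat\bPi$ onto the $R$ leading eigenvectors of $\hat\bSi$.
\STATE Obtain $\hat\ba_r,\hat\bb_r$ from $\hat\bx_r$ by \eqref{eq:tree}, and scale them to unit norm.
\STATE Set $\hat\bH=[\hat\ba_1\otimes\hat\bb_1,\ldots,\hat\ba_R\otimes\hat\bb_R]$.
\RETURN $\hat\bH\hat\bH_\omega^\dagger\by_\omega$ for each later slice with observed entries $\by_\omega$.
\end{algorithmic}
\end{algorithm}

Let $\bH\in\RR^{MN\times R}$ have the columns $\ba_r\otimes\bb_r$ scaled to unit norm, and let a subscript $\omega$ select rows. The map $\bH\bH_\omega^\dagger$ is LS imputation with the true factors.

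\begin{proposition}\label{prop:3}
Let $\Omega$ be connected and $2\leq d\leq\min\{M,N\}$. Assume \eqref{eq:rank} and (A2)--(A5), and fix $\omega\subseteq[M]\times[N]$ with $|\omega|\geq R$. There is a constant $C=C(d)$ such that, if
\[
\eta_T:=\zeta^C\kappa^4/\sqrt{qT}\leq1,
\]
then with probability at least $1-\delta$:

\noindent(i) up to order and signs, $\hat\ba_r$ and $\hat\bb_r$ are within $\eta_T$ of $\ba_r/\|\ba_r\|$ and $\bb_r/\|\bb_r\|$ for all $r$; and

\noindent(ii) $\bH_\omega$ has full column rank, and $\|\hat\bH\hat\bH_\omega^\dagger-\bH\bH_\omega^\dagger\|\leq\eta_T$.

\noindent In particular, every noise-free slice observed on $\omega$ is imputed with relative error at most $\eta_T$.
\end{proposition}

The proof is in the Appendix.

\begin{remark}[Affordable fraction of misses]
Let $\Omega=[M]\times[N]$ and $R\leq(1-\epsilon)MN$, and let each $\omega_t$ be a uniformly random set of exactly $R$ positions. Then $q\geq(MN)^{-2}$. For fixed $\epsilon$, accuracy $\eta$ needs a number of slices polynomial in $MN$, $\kappa$, $1/\vartheta$, $1/\delta$ and $1/\eta$. The missing fraction is $1-R/(MN)$, which is the limit as $T\to\infty$ of the value $1-R(M+N+T)/(MNT)$ suggested in~\cite{mmg}. For a noisy slice, (ii) is a comparison with LS, which may itself amplify the noise when $|\omega|$ is close to $R$.
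\end{remark}

\section{Concluding Summary}
For long streams with generic or smoothed factors and a connected monitored set, the ranks that can be handled in polynomial time come within $\epsilon MN$ of the ranks that can be identified. The proof rests on two families of low-degree equations, both obtained from one dimension count and the exchangeability of the atoms. Because each equation is tested on only a few atoms, the same argument gives stability, and with it a one-pass algorithm for noisy and incomplete slices.

Several questions remain. Streams with $T<R$ are not covered, nor are fixed monitored sets of size $o(MN)$ in polynomial time. The stability exponent obtained here grows at least exponentially in $d$, and the number of slices in Proposition~\ref{prop:3} is not claimed to be optimal. It is also open whether the inexpensive gradient iterations of~\cite{mmg} can reach the same ranks.

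\appendix
Throughout, (A1) holds and $\zeta\geq4$. The letter $c$ denotes a constant that may be chosen as large as needed in terms of $d$ and $\nu$. The letter $C$ denotes a constant that depends only on $c,d,\nu$ and may change from line to line. A Gaussian vector is \emph{admissible} if its coordinates are independent, with means in $[-1,1]$ and standard deviations in $[\vartheta,1]$. An \emph{admissible atom} is the image under $\varphi$ of such a vector. Standard Gaussian vectors are admissible.

For a form $F$ of degree at most $d$, put $|F|_\varphi:=\|F\circ\varphi\|$. For a linear form $\ell$, (A1) gives $|\ell|_\varphi=\|\ell\|$ and $|\ell F|_\varphi\leq\sqrt k\,\|\ell\|\,|F|_\varphi$. If $F$ has degree $d$, the coefficients of $F\circ\varphi$ are the inner products of $F$ with the disjointly supported $\{0,1\}$-tensors that span $\cX_d$. Hence
\begin{equation}\label{eq:proj}
\|\bPi_\cX F\|\leq|F|_\varphi .
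\end{equation}

Two published results are used. By the Carbery--Wright inequality~\cite{cw}, there is an absolute constant $K$ such that every nonzero polynomial $Q$ of degree at most $c$ in Gaussian variables satisfies $\Pr\{|Q|\leq u(\EE Q^2)^{1/2}\}\leq Kc\,u^{1/c}$ for $u>0$. Next, let the $R$ smallest (or largest) eigenvalues of a symmetric matrix be separated from the rest by $g>0$, and add a symmetric perturbation $\bm\Delta$. By the Davis--Kahan theorem in the form of~\cite[Thm.~2]{yws}, the corresponding orthonormal eigenvectors of the perturbed matrix are within $2^{3/2}\|\bm\Delta\|_F/g$, in Frobenius norm, of an orthonormal basis of the original eigenspace.

\begin{lemma}\label{lem:2}
Let $Q$ have degree at most $c$ in at most $cp$ variables, and let $\bth$ be admissible. With probability at least $1-\zeta^{-c}$,
\[
\zeta^{-C}\|Q\|\leq|Q(\bth)|\leq\zeta^C\|Q\| .
\]
\end{lemma}

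\noindent\emph{Proof:} Standardize the coordinates of $\bth$ and expand $Q$ in the orthonormal Hermite basis. This change of coefficients and its inverse are matrices of order at most $(cp+1)^c$, with entries bounded by $C\vartheta^{-c}$. So $(\EE Q^2)^{1/2}$ and $\|Q\|$ agree within a factor $\zeta^C$. Apply the inequalities of Markov and Carbery--Wright.\done

\begin{lemma}\label{lem:3}
Let $\cW$ be a fixed subspace with $\dim\cW\leq k-n$, and let $\bxi_1,\ldots,\bxi_n$ be independent admissible atoms. With probability at least $1-\zeta^{-c}$, all $\|\bxi_i\|\leq\zeta^C$, and there are linear forms $\ell_i$ vanishing on $\cW$ with $\ell_i(\bxi_j)=\delta_{ij}$ and $\|\ell_i\|\leq\zeta^C$.
\end{lemma}

\noindent\emph{Proof:} The first bound is Lemma~\ref{lem:2} for each coordinate. Next condition on the atoms other than $\bxi_i$, and take a unit linear form $\ell$ that vanishes on $\cW_i:=\cW+\spn\{\bxi_j:j\neq i\}$. Since $|\ell|_\varphi=1$, Lemma~\ref{lem:2} gives $|\ell(\bxi_i)|\geq\zeta^{-C}$. Thus the component $\bxi_i^\perp$ of $\bxi_i$ orthogonal to $\cW_i$ has norm at least $\zeta^{-C}$. Take $\ell_i=\bxi_i^\perp/\|\bxi_i^\perp\|^2$. A union bound, with a larger $c$ in Lemma~\ref{lem:2}, completes the proof.\done

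\begin{lemma}\label{lem:4}
Assume \eqref{eq:cond}. Fix $\tau\in(0,1)$ and a subspace $\cW$ with $\dim\cW\leq R-2$. Let $(\psi,n)$ be either $(z_1\cdots z_d,d)$ or $(z_1^{d-1}z_2,2)$. For a tuple $\bxi=(\bxi_1,\ldots,\bxi_n)$ write $F|_\bxi(z):=F(\sum_iz_i\bxi_i)$, and define
\[
\mu(\bxi):=\min_{F\in\Sym^d(\cW^\perp)}\Big\{\tau^{2d}\|F\|^2+|F|_\varphi^2+\big\|F|_\bxi-\psi\big\|^2\Big\}.
\]
For independent admissible atoms, $\mu(\bxi)\leq\zeta^C\tau^2$ with probability at least $1-\zeta^{-c}$. The constant $C$ does not depend on $\tau$ or $\cW$.
\end{lemma}

\noindent\emph{Proof:} \textbf{(S1)} First it is shown that, for standard Gaussian parameters,
\begin{equation}\label{eq:weak}
\Pr\{\mu(\bxi)\leq\zeta^C\tau^2\}\geq\zeta^{-d-1}.
\end{equation}
Draw $s+1$ i.i.d.\ such atoms $\bxi_0,\ldots,\bxi_s$. With probability at least $1/2$, Lemma~\ref{lem:3} supplies forms $\ell_1,\ldots,\ell_s$ for $\bxi_1,\ldots,\bxi_s$. Condition on such an outcome of these $s$ atoms. For $0\leq e\leq d$ let
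\[
\sigma_e:=\min\Big\{\Big|\sum_{|I|=e}c_I\ell_I\Big|_\varphi:\ \sum_Ic_I^2=1\Big\}.
\]
Then $\sigma_0=1$, and $\sigma_d=0$ by \eqref{eq:cond}. Every form in these minima has norm at most $\zeta^C$, and has a coefficient with $|c_I|\geq k^{-d/2}$.

For $\psi=z_1\cdots z_d$, take a minimizer $F$ for $\sigma_d$ and such a set $I$. By \eqref{eq:a}, the equation $F/c_I$ shows that $\mu((\bxi_i)_{i\in I})\leq\zeta^C\tau^{2d}\leq\zeta^C\tau^2$. There are at most $k^d$ such tuples, all with the same law, and \eqref{eq:weak} follows.

For $\psi=z_1^{d-1}z_2$, let $e\geq1$ be the least index with $\sigma_e\leq\tau^e$. Then $\sigma_{e-1}\geq\tau^{e-1}$. Take a minimizer $F$ for $\sigma_e$, a set $I$ with $|c_I|\geq k^{-d/2}$, and indices $i\in I$ and $j\in[s]\setminus\{i\}$. Write $F=\ell_iG+H$ as in Lemma~\ref{lem:1}. The coefficient vector of $G$ has norm at least $k^{-d/2}$, so $|G|_\varphi\geq k^{-d/2}\tau^{e-1}$. By Lemma~\ref{lem:2}, with probability at least $1/2$ over $\bxi_0$,
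\[
|G(\bxi_0)|\geq\zeta^{-C}\tau^{e-1},\qquad|F(\bxi_0)|\leq\zeta^C\tau^e,\qquad|\ell_j(\bxi_0)|\geq\zeta^{-C}\|\ell_j\| .
\]
The form $\tilde F$ in \eqref{eq:Ft} then satisfies $\tau^d\|\tilde F\|\leq\zeta^C\tau^{d+1-e}\leq\zeta^C\tau$ and $|\tilde F|_\varphi\leq\zeta^C\tau$. By \eqref{eq:b}, its restriction to $(\bxi_0,\bxi_i)$ is $\psi+z_1^dF(\bxi_0)/G(\bxi_0)$, which is within $\zeta^C\tau$ of $\psi$. So with probability at least $1/4$, one of the $s$ identically distributed pairs $(\bxi_0,\bxi_i)$ has $\mu\leq\zeta^C\tau^2$. This proves \eqref{eq:weak}.

\textbf{(S2)} Let $\bth\in\RR^{np}$ collect the parameters of the $n$ atoms. Choose a basis of $\Sym^d(\cW^\perp)$ that is orthonormal for the positive definite quadratic form $\tau^{2d}\|F\|^2+|F|_\varphi^2$. This basis does not depend on $\bth$. In it, the map $F\mapsto F|_\bxi$ has a matrix $\bm\Phi(\bth)$ whose entries are polynomials of degree at most $\nu d$. The matrix has only $\binom{n+d-1}{d}\leq4^d$ rows, one per monomial in $z$. The formula for the minimum of a ridge regression and Cramer's rule give
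\[
\mu(\bxi)=\big[(\bI+\bm\Phi\bm\Phi')^{-1}\big]_{\psi,\psi}=Q_1(\bth)/Q_2(\bth).
\]
Here $Q_2=\det(\bI+\bm\Phi\bm\Phi')$, and $Q_1$ is the principal minor that omits row and column $\psi$. Both are positive polynomials of degree at most $2\nu d\,4^d$, whatever $\tau$ and $\cW$ are.

Apply Lemma~\ref{lem:2} to $Q_1$ and $Q_2$ under the standard Gaussian law, with failure probability at most $\zeta^{-d-2}$ each. By \eqref{eq:weak}, some $\bth$ satisfies both conclusions and also $\mu\leq\zeta^C\tau^2$. Hence
\[
\|Q_1\|\leq\zeta^C\tau^2\|Q_2\| .
\]
This inequality involves no randomness. Applying Lemma~\ref{lem:2} to $Q_1$ and $Q_2$ again, now under the given admissible law, proves the lemma.\done

\noindent\emph{\textbf{Proof of Proposition~\ref{prop:2}}.} \textbf{(S3)} Apply Lemma~\ref{lem:3} to $\bx_1,\ldots,\bx_R$ with $\cW=\{\mathbf{0}\}$. The atoms are then linearly independent, and they and their dual basis $\bu_r\in\cU$ have norms at most $\zeta^C$. Since the tensors $\bu_r^{\otimes j}$ are dual to the $\bx_r^{\otimes j}$, all singular values of $\bV_j$ lie in $[\zeta^{-C},\zeta^C]$ for $1\leq j\leq D$.

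Let $\tau\in(0,1)$ be deterministic; its value is chosen below. For each monomial $\psi$ of type (a) or (b), condition on the atoms that do not occur in it and apply Lemma~\ref{lem:4} with their span as $\cW$. There are at most $2k^d$ such monomials. For $c$ large enough, all events so far hold together with probability at least $1-\delta/2$. Each $\psi$ then has a form $F$ with
\begin{equation}\label{eq:cert}
\|F\|\leq\zeta^C\tau^{1-d},\qquad|F|_\varphi\leq\zeta^C\tau,\qquad\big\|F|_\bx-\psi\big\|\leq\zeta^C\tau .
\end{equation}

Let $f\in\Sym^D(\cU)$. Each coefficient $f[\cdot]$ of a monomial is an inner product of $f$ with a tensor product of dual vectors, so its magnitude is at most $\zeta^C\|f\|$. Every mixed monomial of degree $D$ can be written as $\psi\,z_{r_1}\cdots z_{r_{D-d}}$ with $\psi$ of type (a) or (b). Put $u:=\bu_{r_1}\otimes\cdots\otimes\bu_{r_{D-d}}$, and note that
\[
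\langle F\otimes u,f\rangle=\langle(\bPi_\cX F)\otimes u,f\rangle+\langle F\otimes u,(\bI-\bPi_1)f\rangle .
\]
Together with \eqref{eq:pair}, \eqref{eq:proj} and \eqref{eq:cert}, this gives
\[
\big|f[\psi\,z_{r_1}\cdots z_{r_{D-d}}]\big|\leq\zeta^C\big(\tau\|f\|+\tau^{1-d}\|(\bI-\bPi_1)f\|\big).
\]
Let $\cK:=\spn\{\bx_r^{\otimes D}\}$. Summing over the at most $R^D$ mixed terms of $f$ yields
\[
\mathrm{dist}(f,\cK)\leq\zeta^{C_1}\big(\tau\|f\|+\tau^{1-d}\|(\bI-\bPi_1)f\|\big),
\]
where $C_1$ does not depend on $\tau$. Choose $\tau=\zeta^{-C_1}/2$. Then $\|f\|\leq\zeta^C\|(\bI-\bPi_1)f\|$ for every $f\in\Sym^D(\cU)$ orthogonal to $\cK$.

Now let $f$ be any unit tensor orthogonal to $\cK$. Since $\cK$ lies in the range of $\bPi_0$, the tensor $\bPi_0f$ is also orthogonal to $\cK$. Therefore
\[
1\leq\|(\bI-\bPi_0)f\|+\|\bPi_0f\|\leq\zeta^C\big(\|(\bI-\bPi_0)f\|+\|(\bI-\bPi_1)f\|\big).
\]
Hence $\langle f,\bGa f\rangle\geq\zeta^{-C}$. As $\bGa$ vanishes on $\cK$, this proves (i).

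For (ii), use hats for the quantities computed from $\hat\bPi$. One has $\|\hat\bGa-\bGa\|\leq D\eta$. By (i) and the Davis--Kahan theorem, $\hat\bE$ is within $\zeta^C\eta$ of an orthonormal basis $\bE=\bV_D\bZ$ of $\cK$. The bounds on $\bV_D$ give $\|\bZ\|,\|\bZ^{-1}\|\leq\zeta^C$.

With probability at least $1-\delta/2$, the vectors $\bg_0,\bg_1$ have norms at most $\zeta^C$, all $|\bg_0'\bx_r|\geq\zeta^{-C}$, and the numbers $\lambda_r:=\bg_1'\bx_r/\bg_0'\bx_r$ are $\zeta^{-C}$-separated. The last claim holds because, given $\bg_0$, each $\lambda_r-\lambda_j$ with $j\neq r$ is Gaussian with standard deviation at least $\sigma_{\min}(\bV_1)/|\bg_0'\bx_r|\geq\zeta^{-C}$.

By \eqref{eq:El}, $\sigma_{\min}(\bE_{\bg_0})\geq\zeta^{-C}$. Take the exponent in the hypothesis $\eta\leq\zeta^{-C}$ large enough. Then $\hat\bE_{\bg_0}$ has full column rank, and $\|\hat\bJ_\bl-\bJ_\bl\|\leq\zeta^C\eta\|\bl\|$ for all $\bl$. Thus $\bZ\hat\bJ_{\bg_1}\bZ^{-1}=\diag(\lambda_r)+\bm\Delta$ with $\|\bm\Delta\|\leq\zeta^C\eta$. The Gershgorin discs of this real matrix are disjoint, so each contains one real eigenvalue $\hat\lambda_r$. A unit eigenvector $\bv$ for $\hat\lambda_r$ satisfies $(\hat\lambda_r-\lambda_j)\bv(j)=(\bm\Delta\bv)(j)$, and so $|\bv(j)|\leq\zeta^C\eta$ for $j\neq r$. Multiplying by $\bZ^{-1}$ and normalizing shows that $\hat\bw_r$ is within $\zeta^C\eta$ of $\pm\bw_r$. Therefore $\hat\bw_r'\hat\bJ_{\mathbf{e}_i}\hat\bw_r$ is within $\zeta^C\eta$ of $\bx_r(i)/(\bg_0'\bx_r)$, which proves (ii).\done

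\noindent\emph{\textbf{Proof of Proposition~\ref{prop:3}}.} Condition \eqref{eq:cond} holds by the proof of Corollary~\ref{cor}. Each of the events below is given failure probability $\delta/10$, which only changes the constants. Lemma~\ref{lem:3} puts the singular values of $\bV_1$ in $[\zeta^{-C},\zeta^C]$. Lemma~\ref{lem:2} puts the magnitudes of all entries of $\bA$ and $\bB$ in the same interval. Lemma~\ref{lem:3} for the pattern $\omega$, whose size is at most $p^2$, then gives $\sigma_{\min}(\bH_\omega)\geq\zeta^{-C}$.

Condition on such factors. By (A3) and (A4),
\[
\EE\hat\bSi=\bV_1\Big(\frac1T\sum_{t=1}^T\bga_t\bga_t'\Big)\bV_1'+\sigma^2\bI .
\]
The $R$ leading eigenvectors of this matrix span $\cU$. By (A5), the gap below them is at least $\zeta^{-C}\kappa^{-2}$. Independence across time gives
\[
\EE\|\hat\bSi-\EE\hat\bSi\|_F^2\leq\frac1{T^2}\sum_{t=1}^T\sum_{i,j}\frac{\EE[\by_t(i)^2\by_t(j)^2]}{q_{ij}}\leq\frac{1}{qT^2}\sum_{t=1}^T\EE\|\by_t\|^4\leq\frac{\zeta^C\kappa^4}{qT}.
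\]
Markov's inequality and the Davis--Kahan theorem yield $\eta:=\|\hat\bPi-\bPi\|\leq\zeta^C\kappa^4/\sqrt{qT}$.

If the exponent in $\eta_T$ is large enough, the hypothesis $\eta_T\leq1$ makes $\eta$ smaller than each power of $1/\zeta$ needed below. Proposition~\ref{prop:2} thus applies. All entries of $\bx_r/(\bg_0'\bx_r)$ have magnitude at least $\zeta^{-C}$, so $\hat\bx_r$ estimates each with relative error at most $\zeta^C\eta$. Every entry produced by \eqref{eq:tree} is a product of at most $p$ of these entries or their reciprocals. Its relative error is again at most $\zeta^C\eta$, and normalization gives (i).

After fixing order and signs, $\|\hat\bH-\bH\|\leq\zeta^C\eta$. Since $\sigma_{\min}(\bH_\omega)\geq\zeta^{-C}$, the matrix $\hat\bH_\omega$ has full column rank and $\|\hat\bH_\omega^\dagger-\bH_\omega^\dagger\|\leq\zeta^C\eta$. The product $\hat\bH\hat\bH_\omega^\dagger$ does not depend on order and signs, so (ii) follows. Finally, $\bH\bH_\omega^\dagger$ reproduces every noise-free slice from its entries on $\omega$.\done

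\end{document}
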